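# Overidentified Local Projections at Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local projections estimated by GMM, with extra lags as instruments, can be much more precise than OLS when data are persistent. Guo, Wang and Xu (2026) prove that the GMM Wald statistic is chi-square uniformly over persistence, for a fixed horizon $h$ and under a high-level nonsingularity condition. We prove that their statistic, with Newey–West weights, is chi-square uniformly over both persistence and horizons $h=o(\sqrt T)$, and that this range is sharp. We then add a ridge to the weighting matrix and extend the range to $h=o(T)$. With local-to-unity roots the resulting confidence intervals have length of order $T^{-1/2}+h/T$, up to a factor that may grow arbitrarily slowly, against $\sqrt{h/T}$ for OLS. No uniformly valid interval improves on this order. The results tolerate as much local misspecification as the fixed-horizon theory. They do not use the nonsingularity condition, which we show fails in a bivariate VAR(1).

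## 1. Introduction

Impulse responses are usually reported at horizons that are not small relative to the sample. Three years of responses from thirty years of monthly data means $h=36$ and $T=360$. Local projections (LPs; Jordà, 2005) suit this setting because lag-augmented OLS inference is valid for stationary and unit-root data alike when $h/T\to0$ (Montiel Olea and Plagborg-Møller, 2021). The cost is precision: at a unit root the standard error is of order $\sqrt{h/T}$.

Guo, Wang and Xu (2026; GWX hereafter) show that much of this cost can be avoided by using further lags as instruments. For a random walk, one extra lag lowers the asymptotic variance from $h$ to $2-1/h$. Their Theorems 1 and 2 establish chi-square inference uniformly over persistence, under correct specification and under local misspecification. Both hold $h$ fixed, so they do not reach the horizons at which the gain is largest.

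The obstacle is that the gain comes from near singularity. The long-run variance of the moments has eigenvalues of order $1$ and of order $h$, so errors that are harmless for OLS can dominate GMM. We obtain four results.

1. The GWX statistic with the Bartlett kernel and bandwidth $b$ is uniformly chi-square if $h/b+bh/T\to0$. This covers all $h=o(\sqrt T)$. No deterministic bandwidth with $b\to\infty$ and $b/T\to0$ extends the range to order $\sqrt T$.
2. A ridge-weighted version is uniformly chi-square for all $h=o(T)$.
3. The ridge estimator is never less efficient than OLS. At local-to-unity roots its intervals are nearly rate optimal.
4. A primitive condition on the shocks replaces GWX's high-level Assumption 3. That assumption can fail on their own parameter space.

**Literature.** The estimator, its residualized form and the factorization of the VAR that we use are taken from GWX, who follow Montiel Olea and Plagborg-Møller (2021) for the factorization. The latter paper and Xu (2026) allow growing horizons for OLS, under a high-level condition on the design matrix. Dufour and Wang (2024) allow growing horizons for an exactly identified IV estimator. Gafarov, Karamysheva, Polbin and Skrobotov (2026) justify HAC inference and weighted LP estimators for a wider class of roots, over a fixed set of horizons. None of these papers treats an estimated GMM weighting matrix that becomes singular as the horizon grows.

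Mikusheva (2012) shows that autoregressive inference involves a mixture of normal and local-to-unity laws at horizons of order $\sqrt T$. We find that overidentification brings the same phenomenon into LPs.

Several of our tools are familiar. Regularized GMM weighting goes back at least to Carrasco and Florens (2000). Regrouping a multi-step score by the date of the shock is the device of Hodrick (1992) and West (1997). Separating levels from differences follows Sims, Stock and Watson (1990).

**Outline.** Section 2 defines the estimator and Section 3 studies the random walk. Section 4 gives the uniform theory and Section 5 the efficiency results. Proofs are in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|X\|_{L^a}=(\mathbb E\|X\|^a)^{1/a}$, and $\preceq$ is the positive semidefinite order. Positive constants $c,C$ may change from line to line. They do not depend on $T$, the horizon, the tuning parameters or the point in the parameter space. We write $x\asymp y$ if $cy\le x\le Cy$.

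## 2. Ridge-weighted GMM local projections

### 2.1. Model and target parameter

The $K$-vector $y_t$, $t=1,\dots,T$, satisfies
$$y_t=Dy_{t-1}+\xi_t,\qquad B(L)\xi_t=u_t,\tag{1}$$
where $D=\operatorname{diag}(\rho_1,\dots,\rho_K)$ and $B(L)=I-\sum_{j\ge1}B_jL^j$. The process $\xi_t=\Theta(L)u_t$ is stationary, with $\Theta(L)=B(L)^{-1}=\sum_{j\ge0}\Theta_jL^j$. Put $\sum_j\Psi_jL^j=(I-DL)^{-1}\Theta(L)$. The target is $\beta_h=\Psi_h'\nu_1$, where $\nu_1$ is the first unit vector.

Fix $q\ge p\ge2$. The controls are $w_t=(y_{t-1}',\dots,y_{t-p+1}')'$ and the excluded instruments are $y_t^{\rm ex}=(y_{t-p}',\dots,y_{t-q+1}')'$. The local projection is
$$y_{1,t+h}=\beta_h'y_t+\eta_h'w_t+e_t+\varepsilon_t,\qquad e_t=\sum_{i=1}^h\beta_{h-i}'u_{t+i},\qquad \varepsilon_t=\sum_{m\ge p-1}\phi_m'\xi_{t-m},\tag{2}$$
where $\phi_m'=\sum_{i=1}^h\beta_{h-i}'B_{i+m}$.

To verify (2), substitute $u_t=B(L)\xi_t$ into $e_t$ and use $\Psi_j-\sum_{i=1}^j\Psi_{j-i}B_i=D^j$. This gives $e_t=y_{1,t+h}-\rho_1^hy_{1,t}-\sum_{m\ge0}\phi_m'\xi_{t-m}$ and $\beta_h=\rho_1^h\nu_1+\phi_0$. The term $\varepsilon_t$ vanishes for a VAR of order at most $p$.

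### 2.2. Weighting and HAC inference

Unmarked sums over time run over $\mathcal T=\{q,\dots,T-h\}$, and $n=|\mathcal T|$. Let $\hat y_t^\perp$ be the least-squares residual of $y_t$ on $w_t$, and $\hat y_t^{\rm ex}$ that of $y_t^{\rm ex}$ on $(y_t,w_t)$. Define $\hat z_t=(\hat z_{1t}',\hat z_{2t}')'$ by
$$\hat z_{1t}=\Big(n^{-1}\sum_s\hat y_s^\perp\hat y_s^{\perp\prime}\Big)^{-1}\hat y_t^\perp,\qquad \hat z_{2t}=\Big(n^{-1}\sum_s\hat y_s^{\rm ex}\hat y_s^{{\rm ex}\prime}\Big)^{-1/2}\hat y_t^{\rm ex}.\tag{3}$$
Let $\hat e_t$ be the OLS residual from (2) and $\hat\sigma^2=n^{-1}\sum\hat e_t^2$. The Newey and West (1987) matrix with integer bandwidth $b$ is
$$\hat\Omega=n^{-1}\sum_t\sum_s\big(1-|t-s|/b\big)_+\,\hat z_t\hat z_s'\,\hat e_t\hat e_s,\tag{4}$$
partitioned like $\hat z_t$.

**Definition.** For $\lambda\in[0,1]$, set
$$\hat A=\big[\,I_K,\ -\hat\Omega_{12}(\hat\Omega_{22}+\lambda\hat\sigma^2I)^{-1}\big],\qquad \hat\beta_h=\hat A\,n^{-1}\sum\hat z_ty_{1,t+h},\qquad \hat V=\hat A\hat\Omega\hat A'.\tag{5}$$
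For a $g\times K$ matrix $G$ of rank $g$, the Wald statistic is
$$W=n(\hat\beta_h-\beta_h)'G'(G\hat VG')^{-1}G(\hat\beta_h-\beta_h).$$

Since $n^{-1}\sum\hat y_t^\perp\hat z_t'=[I_K,0]$, block inversion shows that (5) is GMM with weight $(\hat\Omega+\lambda\hat\sigma^2I)^{-1}$. At $\lambda=0$ it gives the GMM$(p,q)$ estimator and Wald statistic of GWX, in the optimal-IV form of their Section 2.3. Our first step uses $p$ lags, as theirs does at their recommended lag orders. When $q=p$, (5) is OLS.

**Tuning.** For long horizons we use
$$b=\lceil\kappa h\rceil,\qquad \lambda=\kappa\sqrt{h/T},\qquad 1\le\kappa\le\sqrt{T/h}.\tag{6}$$
The theory requires only $\kappa\to\infty$, at any rate. One choice is $\kappa=\log(T/h)$.

## 3. Illustration with random-walk data

Let $K=1$, $y_t=y_{t-1}+u_t$, $y_0=0$, with $u_t$ i.i.d. $N(0,1)$. Take $(p,q)=(2,3)$ and $\lambda=0$. For large $h$ the efficient instrument is close to $v_t=u_t-u_{t-1}$. Each score $v_te_t$ has variance $2h$, but the sum telescopes and the long-run variance is $2$.

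Three errors compete with this small number:

- The Bartlett kernel has a bias of order $h/b$.
- First-step estimation adds a term of order $bh/T$ to the estimated variance.
- The instrument is correlated with $y_{t-1}$, so an error of order $h/T$ in the nuisance coefficient passes into $\hat\beta_h$.

Let $\mathbb B$ be a standard Brownian motion, $J=\int_0^1\mathbb B^2$ and $\mathrm{DF}=J^{-1}\int_0^1\mathbb B\,d\mathbb B$. Let $Z,N$ be standard normal, with $Z,N,\mathbb B$ independent. Put $\psi(\theta)=1-\theta/3$ for $\theta\le1$ and $\psi(\theta)=1/\theta-1/(3\theta^2)$ for $\theta>1$.

**Proposition 1.** *In this model let $h,b\to\infty$, $b/T\to0$ and $h/\sqrt T\to\theta_0<\infty$. Suppose $h/b\to\theta_1$ and $bh/T\to\theta_2$ in $[0,\infty]$.*

*(i) We have*
$$W\xrightarrow{d}\frac{(\sqrt2Z+\theta_0\mathrm{DF})^2}{2+2\theta_1+\theta_2N^2+\theta_0^2\psi(\theta_1)/J},$$
*where the limit is zero if $\theta_1$ or $\theta_2$ is infinite.*

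*(ii) There is $\bar\theta>0$ such that, for $\theta_0\le\bar\theta$, the limit is $\chi_1^2$ if and only if $\theta_1=\theta_2=0$. In particular it is never $\chi^2_1$ when $0<\theta_0\le\bar\theta$.*

*(iii) If $\hat A$ is replaced by the efficient unit-root weights $(1,1-1/h)$, then $\sqrt T(\hat\beta_h-1)\xrightarrow{d}\sqrt2Z+\theta_0\mathrm{DF}$.*

The proof is in Appendix A. The failure in (ii) comes from an inflated variance estimate. Part (iii) shows that knowing the weights would not restore normality: the approximation $N(0,2-1/h)$ itself breaks down when $h$ is of order $\sqrt T$.

The ridge moves the estimator slightly toward OLS. This adds a normal error of order $\lambda\sqrt{h/T}$, which under (6) just dominates the Dickey–Fuller term.

## 4. Uniform inference

Fix $\bar C\ge2$ and a sequence $\epsilon_T=o(T^{-1/2})$.

**Assumption 1** (Parameter space). $(D,B)$ belongs to the set $\mathcal P_T$ defined by
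$$\rho_k\in[-1,1],\qquad \sum_{j\ge1}\|B_j\|+\sum_{j\ge0}(1+j)\|\Theta_j\|\le\bar C,\qquad \sum_{j\ge p}j\|B_j\|\le\epsilon_T.$$

**Assumption 2** (Shocks and initial condition). Let $\mathcal F_t=\sigma(u_s:s\le t)$.

(i) $\{u_t\}_{t\in\mathbb Z}$ is strictly stationary and strongly mixing, with a fixed law. Also $\mathbb E\|u_t\|^8<\infty$, and $\operatorname{vec}(u_tu_t')$ has absolutely summable autocovariances.

(ii) $\mathbb E(u_t\mid\mathcal F_{t-1})=0$, and $\mathbb E(u_tu_t'\mid\mathcal F_{t-1})$ is almost surely nonsingular.

(iii) $\mathbb E(u_t\mid\mathcal F_{t-1},y_0)=0$ for $t\ge1$, and $\mathbb Ey_{k,0}^4\le\bar C(\sum_{j<T}\rho_k^{2j})^2$ for each $k$.

Apart from the nonsingularity in (ii), these conditions on the shocks follow from GWX's Assumption 2. The summability in (i) follows from their mixing rate by the usual covariance inequality.

### 4.1. Population moments

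To cover unit roots we use a stationary surrogate of the data. Put $\bar\rho_k=(1-1/T)\rho_k$, $\bar D=\operatorname{diag}(\bar\rho_k)$ and $\bar y_t=(I-\bar DL)^{-1}\xi_t$. Define $z_t$ from $\bar y$ as in (3), using population projections and second moments. Let $\sigma^2=\mathbb Ee_t^2$, let $\Omega$ be the long-run variance of $z_te_t$, and set
$$A=\big[\,I_K,\ -\Omega_{12}(\Omega_{22}+\lambda\sigma^2I)^{-1}\big],\qquad V(\lambda)=A\Omega A',\qquad V^{\rm OLS}=\Omega_{11}.$$
The surrogate plays no part in computing the estimator.

### 4.2. Wald statistic

With $0^{-2}=\infty$, define
$$\delta_T(h,b,\lambda)=\frac hb+\frac bT\min\{h,\lambda^{-2}\}.$$

**Theorem 1** (Uniformity over persistence and horizons). *Let Assumptions 1 and 2 hold. Let $\mathcal H_T$ be any set of triples $(h,b,\lambda)$ with $\sup_{\mathcal H_T}\delta_T\to0$. Then*
$$\sup_{(h,b,\lambda)\in\mathcal H_T}\ \sup_{(D,B)\in\mathcal P_T}\ \sup_{x\in\mathbb R}\big|\mathbb P_{D,B}(W\le x)-F_{\chi_g^2}(x)\big|\to0.\tag{7}$$
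*Along every sequence in $\mathcal H_T\times\mathcal P_T$,*
$$\sqrt n\,V(\lambda)^{-1/2}(\hat\beta_h-\beta_h)\xrightarrow{d}N(0,I_K),\qquad V(\lambda)^{-1/2}\hat VV(\lambda)^{-1/2}\xrightarrow{p}I_K.$$

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(i) With $\lambda=0$ and $b=\lceil\sqrt T\rceil$, (7) holds over $1\le h\le\bar h_T$ whenever $\bar h_T=o(\sqrt T)$. If $\limsup\bar h_T/\sqrt T>0$, it fails in the model of Section 3 for every deterministic rule $b(h,T)$ with $b\to\infty$ and $b/T\to0$.*

*(ii) With the rule (6) and $\min_{h\le\bar h_T}\kappa\to\infty$, (7) holds over $1\le h\le\bar h_T$. The choice $\kappa=\log(T/h)$ qualifies whenever $\bar h_T=o(T)$.*

*(iii) Let $h$ be fixed, $\lambda=0$, $b\to\infty$ and $b=o(\sqrt T)$. Then (7) also holds if (4) uses any bounded symmetric kernel $k$ on $[-1,1]$ that is continuous at zero with $k(0)=1$.*

The proofs are in Appendix B. They measure every error against the long-run variance in its own direction. The key step is Lemma 5, which shows that no partial sum of the regrouped score has much larger variance than the full sum, even in nearly singular directions.

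### 4.3. Local misspecification and the nonsingularity condition

GWX consider $B^\circ(L)(I-DL)y_t=\Pi_T(L)u_t$. Here $B^\circ$ has degree $d-1$ and is uniformly stable, and $\Pi_T$ is a fixed-order ARMA filter whose factors have coefficients $O(T^{-\zeta})$. They take $p=d+s$ and require $\zeta>1/(2s+2)$.

The lag-$j$ coefficients of $\Pi_T^{\pm1}$ are at most $(CT^{-\zeta})^j$ in norm. Hence $B=\Pi_T^{-1}B^\circ$ satisfies
$$\sum_{j\ge p}j\|B_j\|=O(T^{-(s+1)\zeta})=o(T^{-1/2}),$$
and their model lies in $\mathcal P_T$ for a suitable $\bar C$. Our $\beta_h$ is the true response, which they denote $\beta_{h,T}$. Their threshold for $\zeta$ therefore suffices at every horizon covered by Theorem 1. We do not cover the unrestricted moving-average departures of Montiel Olea, Plagborg-Møller, Qian and Wolf (2026).

Corollary 1(iii) gives the conclusions of GWX's Theorems 1 and 2 without their Assumption 3. That assumption requires, among other things, that the HAC matrix of all the rotated instruments, including the scaled levels, have its smallest eigenvalue bounded away from zero in probability. This can fail.

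**Proposition 2.** *Let $K=p=2$, $D=\operatorname{diag}(1,-1)$, $B(L)=I$, $y_0=0$, and let $u_t$ be i.i.d. $N(0,I_2)$. Fix an even $h$, and a kernel and bandwidth as in Corollary 1(iii). Then the HAC variance of $T^{-1/2}y_{2,t-q+1}\hat e_t$ tends to zero in probability. This is a diagonal entry of GWX's rotated HAC matrix, so their Assumption 3 fails.*

The proof is in Appendix D. The degeneracy concerns an exactly identified nuisance coefficient, which is why inference on $\beta_h$ survives it.

## 5. Efficiency at long horizons

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $1\le h\le T-q$.*

*(i) $V(0)\preceq V(\lambda)\preceq V^{\rm OLS}$. If $q=p+1$, then $V(\lambda)-V(0)\preceq C\lambda^2\{V^{\rm OLS}-V(0)\}$.*

*(ii) Let $q=p+1$ and fix $\eta\in(0,1)$. Suppose $\rho_1\ge1-1/(\eta T)$, and that every other root is either at least $1-1/(\eta T)$ or at most $1-\eta$. For large $T$, with constants depending on $\eta$,*
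$$V(\lambda)\preceq C\big(1+h^2/T+\lambda^2h\big)I_K,\qquad V^{\rm OLS}\succeq c\,h\,I_K.$$

*(iii) Let $K=1$, $y_0=0$ and $u_t$ be i.i.d. $N(0,1)$. For any sequence $h=h_T$, let $\mathcal C_T$ be an interval for $\beta_h$ with asymptotic coverage at least $1-\alpha>1/2$ uniformly over $\mathcal P_T$. Then, for some $c>0$ depending on $\alpha$, under the random walk*
$$\liminf_T\ \mathbb P\big\{\operatorname{length}(\mathcal C_T)\ge c\,(T^{-1/2}+h/T)\big\}\ge(1-2\alpha)/2.$$

The proof is in Appendix C. With one extra lag, which is GWX's recommendation, the ridge gives up only a fraction $O(\lambda^2)$ of the efficiency gain. In the setting of (ii), the rule (6) yields Wald intervals of length
$$O_p\big(T^{-1/2}+\kappa h/T\big).$$
This matches the lower bound in (iii) when $\kappa h=O(\sqrt T)$ and is within the factor $\kappa$ of it otherwise. At $h=T^{2/3}$, for example, the length is of order $\kappa T^{-1/3}$, against $T^{-1/6}$ for OLS.

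## 6. Conclusion

Chi-square inference from optimally weighted LPs extends to horizons $o(\sqrt T)$, and with Newey–West weights it extends no further. A vanishing ridge carries it to horizons $o(T)$ and keeps an unbounded gain over OLS near a unit root. We have not treated horizons proportional to $T$, other kernels at growing horizons, the bootstrap, or the finite-sample choice of $\kappa$.

---

# Appendices

We use two martingale facts from Hall and Heyde (1980).

- *Burkholder's inequality.* For martingale differences and $a\ge2$, $\|\sum X_s\|_{L^a}^2\le C_a\sum\|X_s\|_{L^a}^2$.
- *Central limit theorem.* A martingale difference array with bounded fourth moments and $n^{-1}\sum X_sX_s'\xrightarrow{p}\Sigma$ satisfies $n^{-1/2}\sum X_s\xrightarrow{d}N(0,\Sigma)$. Its partial sums converge to Brownian motion if $n^{-1}\sum_{s\le rn}X_sX_s'\xrightarrow{p}r\Sigma$ for every $r\in[0,1]$.

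Define the windows $I_i=(i,i+b]\cap\mathcal T$. There are $n+b-1$ nonempty windows, and two dates $t,s$ share $(b-|t-s|)_+$ of them. Put
$$\langle X,Y\rangle_b=\frac1{nb}\sum_i\Big(\sum_{t\in I_i}X_t\Big)'\Big(\sum_{t\in I_i}Y_t\Big),\qquad |X|_b=\langle X,X\rangle_b^{1/2}.$$
Matrix sequences are vectorized. Then $|\cdot|_b$ is a seminorm, and
$$a'\hat\Omega a=|a'\hat z\hat e|_b^2,\qquad |X|_b^2\le\frac bn\sum\|X_t\|^2.\tag{8}$$

## Appendix A. Proof of Proposition 1

**Step 1: a joint limit.** Define
$$Z_T=\frac{\sum v_te_t}{\sqrt{2n}},\qquad N_T=\frac{\sum u_te_t}{\sqrt{nh}},\qquad Y_T=\frac{\sum y_{t-1}e_t}{hT},\qquad J_T=\frac{\sum y_{t-1}^2}{T^2}.$$
Regrouping by the latest shock and computing the variances of the errors gives
$$\sum v_te_t=\sum u_s(u_{s-1}-u_{s-h-1})+O_p(\sqrt h),\qquad \sum u_te_t=\sum u_s\sum_{i=1}^hu_{s-i}+O_p(h),$$
$$\sum y_{t-1}e_t=h\sum y_{s-1}u_s+O_p(h^{3/2}\sqrt T).$$
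The vector $(1,\ (u_{s-1}-u_{s-h-1})/\sqrt2,\ h^{-1/2}\sum_{i=1}^hu_{s-i})$ is $(h+1)$-dependent with bounded fourth moments. Its second-moment matrix tends to $I_3$. Apply the functional limit theorem to its product with $u_s$, and use $2y_{s-1}u_s=y_s^2-y_{s-1}^2-u_s^2$. This gives
$$(Z_T,N_T,Y_T/J_T,J_T)\xrightarrow{d}(Z,N,\mathrm{DF},J).$$

**Step 2: instruments and residuals.** Let $\hat v_t,\hat u_t$ be the residuals of $v_t,u_t$ on $y_{t-1}$. They span the same space as $\hat z_t$, so at $\lambda=0$ we may use them as instruments. The identity
$$v_ty_{t-1}=u_ty_{t-1}-u_{t-1}y_{t-2}-u_{t-1}^2\tag{A.1}$$
gives $\hat v_t=v_t+\hat\pi y_{t-1}/T$ with $\hat\pi=1/J_T+o_p(1)$. Also $\hat u_t=u_t+O_p(1)y_{t-1}/T$. Hence $\hat S=n^{-1}\sum\hat u_t(\hat v_t,\hat u_t)\xrightarrow{p}(1,1)$, and
$$g_v:=n^{-1/2}\sum\hat v_te_t=\sqrt2Z_T+\theta_0Y_T/J_T+o_p(1),\qquad g_u:=n^{-1/2}\sum\hat u_te_t=\sqrt hN_T+O_p(1).$$
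The OLS residual is $\hat e_t=e_t-\hat\gamma_1y_{t-1}-\hat\gamma_2\hat u_t$, with $\hat\gamma_1=O_p(h/T)$ and $\hat\gamma_2=\sqrt{h/T}\{N_T+o_p(1)\}$.

Write $X_t^v=v_te_t$, $X_t^y=y_{t-1}e_t/T$ and $X_t^u=u_te_t$. By (A.1), (8) and second-moment bounds,
$$|\hat v_ty_{t-1}|_b=O_p(\sqrt{T/b}+\sqrt b),\quad |\hat v\hat u-1|_b=O_p(1),\quad |\hat u_ty_{t-1}|_b=O_p(\sqrt T),$$
$$|\hat u^2|_b=O_p(\sqrt b),\quad |X^y|_b=O_p(1).$$
Since $h=O(\sqrt T)$, it follows that
$$|\hat v\hat e-(X^v+\hat\pi X^y-\hat\gamma_2)|_b=o_p(1),\qquad |\hat u\hat e-X^u|_b=o_p(\sqrt h).\tag{A.2}$$

**Step 3: the HAC matrix.** Divide the sequences $X^v,X^y,1,X^u$ by $\sqrt{1+h/b},\ 1,\ \sqrt b,\ \sqrt h$, respectively. We claim that their Gram matrix under $\langle\cdot,\cdot\rangle_b$ is
$$\operatorname{diag}\big(2,\ \theta_0^2\psi(\theta_1)J_T,\ 1,\ 1\big)+o_p(1).\tag{A.3}$$

Let $t_i=\min I_i$. Replace the window sum of $X^y$ by $T^{-1}y_{t_i-2}\sum_{I_i}e_t$. The error is $O(hb/T)=o(\sqrt b)$ in $L^2$, so it is negligible.

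The window sums of $X^v,e,1,X^u$ are homogeneous polynomials of degrees $2,1,0,2$ in $u_{t_i-1},\dots,u_{t_i+b+h-1}$. They are independent of $\mathcal F_{t_i-2}$, and their $L^4$ and $L^2$ norms are comparable. Products of window sums, centered at their conditional means given $\mathcal F_{t_i-2}$, are uncorrelated across windows more than $2b+h$ apart. Each normalized inner product is therefore within $O_p(\sqrt{(b+h)/T})$ of the corresponding average of conditional means.

By parity or zero means, all off-diagonal conditional means vanish except for the pair $(X^v,X^u)$. Direct calculation gives
$$\operatorname{Var}\sum_IX^v_t=2|I|+2(h-1),\qquad \operatorname{Var}\sum_IX^u_t=\operatorname{Var}\sum_I(X^u_t-X^v_t)=h|I|.$$
The remaining covariance is thus $|I|+h-1$. After normalization it contributes $O(\sqrt{1/h+1/b})\to0$.

Finally, put $m=\min(b,h)$. For a full window,
$$\operatorname{Var}\sum_Ie_t=m^2\max(b,h)-(m^3-m)/3=bh^2\{\psi(h/b)+o(1)\}.$$
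At most $2b$ windows are not full. This proves (A.3).

**Step 4: part (i).** Put $s_T^2=1+h/b+bh/T=o(h)$. By (A.2) and (A.3),
$$|\hat v\hat e|_b^2=2+2h/b+(bh/T)N_T^2+\theta_0^2\psi(\theta_1)/J_T+o_p(s_T^2),$$
$$|\hat u\hat e|_b^2=h\{1+o_p(1)\},\qquad \langle\hat v\hat e,\hat u\hat e\rangle_b=o_p(s_T\sqrt h).$$
Since $N\ne0$ almost surely, $s_T/|\hat v\hat e|_b=O_p(1)$.

In these coordinates $W=(\hat S\hat\Omega^{-1}(g_v,g_u)')^2/(\hat S\hat\Omega^{-1}\hat S')$. Scale each moment by its HAC standard deviation. The HAC matrix then tends to $I_2$, the moments are $O_p(1)$, and $\hat S$ becomes proportional to $(1,o_p(1))$. So $W=g_v^2/|\hat v\hat e|_b^2+o_p(1)$, which gives (i).

**Step 5: part (ii).** The claim is immediate if $\theta_0=0$ or if $\theta_1$ or $\theta_2$ is infinite. Otherwise $\theta_1\theta_2=\theta_0^2>0$, and the denominator in (i) is at least $2(1+\sqrt2\theta_0|N|)$. The limit is then at most one with probability at least $F(\theta_0)$, where
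$$F(\theta)=\mathbb P\big\{|Z+\theta\,\mathrm{DF}/\sqrt2|\le(1+\sqrt2\theta|N|)^{1/2}\big\}.$$
Because $\mathbb Ee^{-sJ}=(\cosh\sqrt{2s})^{-1/2}$, all negative moments of $J$ are finite, so $\mathbb E|\mathrm{DF}|<\infty$. Condition on $(N,\mathbb B)$ and differentiate under the expectation. With $\varphi$ the normal density, $F'(0+)=\sqrt2\varphi(1)\mathbb E|N|>0$. Hence $F(\theta)>F(0)=\mathbb P(\chi_1^2\le1)$ on some interval $(0,\bar\theta]$.

**Step 6: part (iii).** We have $\hat z_t=\{I_2+O_p(T^{-1/2})\}(\hat u_t,\hat v_t-\hat u_t)'$. With the stated weights,
$$\sqrt n(\hat\beta_h-1)=g_v+(g_u-g_v)/h+O_p(\sqrt{h/T})=g_v+o_p(1).\qquad\blacksquare$$

## Appendix B. Proofs of Theorem 1 and Corollary 1

By Pólya's theorem it suffices to work along an arbitrary sequence in $\mathcal H_T\times\mathcal P_T$. Since $\delta_T\to0$, we have $h/b\to0$, $b/T\to0$ and $n/T\to1$.

Let $H=\sum_{j<h}\rho_1^{2j}\in[1,h]$ and $\vartheta_i=\Theta_i'\nu_1$. Then $\beta_j=\sum_{i\le j}\rho_1^{j-i}\vartheta_i$ and $\sum_{j<h}|\rho_1|^j\le2H$. Therefore
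$$\sup_j\|\beta_j\|\le C,\qquad \sum_{j<h}\|\beta_j\|\le CH,\qquad \|\varepsilon_t\|_{L^4}\le C\epsilon_T.\tag{B.1}$$
Define
$$\|a\|_*^2=a'\Omega a+\lambda^2\sigma^2\|a\|^2,\qquad \hat g=n^{-1/2}\sum\hat z_t(e_t+\varepsilon_t).$$
By (2), (3) and (5), $\sqrt n(\hat\beta_h-\beta_h)=\hat A\hat g$.

### B.1. Proof of Theorem 1

We use Lemmas 5 and 6 below. Fix a unit vector $\ell\in\mathbb R^g$ and put
$$\nu=G'(GV(\lambda)G')^{-1/2}\ell,\qquad a=A'\nu=(\nu',a_2')',\qquad \hat a=\hat A'\nu.$$
Then $a'\Omega a=1$, and the definition of $A$ gives
$$(\Omega a)_2=-\lambda\sigma^2a_2.\tag{B.2}$$

*The weights have bounded norm.* Lemma 5 gives $\|\Omega a\|\le C\sigma$, so $\lambda\sigma\|a_2\|\le C$ by (B.2). It also gives
$$c\sigma\|\nu\|\le(\nu'\Omega_{11}\nu)^{1/2}\le1+C\sigma\|a_2\|.$$
Multiplying by $\lambda\le1$ yields $\lambda\sigma\|\nu\|\le C$. Hence $\|a\|_*\le C$.

*The weights are consistently estimated.* By Lemma 6 and $\lambda\ge\lambda^2$, uniformly in $f$,
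$$f'(\hat\Omega+\lambda\hat\sigma^2I)f\ge\{1-o_p(1)\}\|f\|_*^2.$$
Take $f=a-\hat a$, whose first block is zero. The sample version of (B.2) gives $f'(\hat\Omega+\lambda\hat\sigma^2I)\hat a=0$. Using (B.2) and Lemma 6 again,
$$f'(\hat\Omega+\lambda\hat\sigma^2I)f=f'\hat\Omega a-(\hat\sigma^2/\sigma^2)f'\Omega a=o_p(1)\|f\|_*.$$
Thus $\|\hat a-a\|_*=o_p(1)$.

*Conclusion.* Lemma 6(i), applied to a basis that is orthonormal for $\|\cdot\|_*$, gives $\sup_{\|f\|_*\le1}|f'\hat g|=O_p(1)$. Therefore
$$\hat a'\hat g=a'\hat g+o_p(1)\xrightarrow{d}N(0,1),\qquad \hat a'\hat\Omega\hat a\xrightarrow{p}1.$$
Since $\ell$ is arbitrary, the Cramér–Wold device and polarization give $W\xrightarrow{d}\chi_g^2$. Taking $G=I_K$ gives the remaining claims. $\blacksquare$

### B.2. Auxiliary lemmas

For a linear process $v_t=\sum_ic_iu_{t-i}$, let $[v]_1,[v]_2,[v]_\infty$ be the $\ell^1,\ell^2,\ell^\infty$ norms of $(\|c_i\|)_i$. "Adapted" refers to $\mathcal F_t\vee\sigma(y_0)$. A *remainder* is an adapted vector $r_t$ of fixed dimension with $\sum\|r_t\|_{L^4}^2\le C$. The letter $I$ denotes an interval of dates, $\omega$ a point of the unit circle, and $\oint$ the average over that circle.

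Assumption 1 bounds both $\Theta(\omega)$ and its inverse. So the spectral density of $\xi$ has eigenvalues in $[c,C]$, and that of $\bar y$ has eigenvalues at least $c$.

Let $\tau_k=(1-\bar\rho_k^2)^{-1}\in[1,T]$ and $\Lambda=\operatorname{diag}(I_{(p-2)K},\tau_1^{1/2},\dots,\tau_K^{1/2})$. The vector
$$x_t=\Lambda^{-1}(\xi_{t-1}',\dots,\xi_{t-p+2}',y_{t-p+1}')'$$
is a nonsingular transformation of $w_t$. Define $\bar x_t$ with $\bar y$ in place of $y$. It spans the surrogate controls, so $\mathbb Ez_t\bar x_t'=0$. With $\Gamma_x=\mathbb E\bar x_t\bar x_t'$,
$$[\bar x_i]_1\le C\Lambda_{ii},\qquad [\bar x_i]_2\le C,\qquad [\bar x_i]_\infty\le C/\Lambda_{ii},\qquad \lambda_{\min}(\Gamma_x)\ge c.\tag{B.3}$$
The last bound holds because $\Gamma_x$ would be the identity if $\xi$ were standard white noise.

**Lemma 1** (Moment bounds). *Let $v_t$ be a linear process.*

*(i) $\|\sum_sc_su_s\|_{L^8}^2\le C\sum_s\|c_s\|^2$. For scalars $|c_t|\le1$, $\|\sum_Ic_tv_t\|_{L^8}\le C[v]_1|I|^{1/2}$.*

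*(ii) If $f_t=\sum_sc_{t,s}u_s$ with $\sum_s\|c_{t,s}\|^2\le F^2$ for each $t$, then*
$$\Big\|\sum_I(v_tf_t'-\mathbb Ev_tf_t')\Big\|_{L^2}\le C[v]_1F|I|^{1/2},\qquad \|\mathbb Ev_tf_t'\|\le C[v]_1\sup_s\|c_{t,s}\|.$$

*(iii) If $f_t$ is adapted and $I\subset\mathcal T$, then $\|\sum_If_te_t\|_{L^2}^2\le CH^2\sum_I\|f_t\|_{L^{8/3}}^2$.*

*(iv) If $M_s=\sum_{i\ge1}F_iu_{s-i}$ is a $K$-vector, then $\mathbb E(M_s'u_s)^2\asymp[M]_2^2$.*

**Lemma 2** (Law of large numbers). *If $M_s$ is as in Lemma 1(iv), with $[M]_2\le C$ and $[M]_1=o(\sqrt T)$, then $n^{-1}\sum(M_s'u_s)^2-\mathbb E(M_s'u_s)^2\xrightarrow{p}0$.*

**Lemma 3** (Controls).

*(i) $\sum_{t=1}^T\|y_{k,t}-\bar y_{k,t}\|_{L^4}^2\le C\tau_k^2$ and $\|x_t\|_{L^4}\le C$.*

*(ii) For a linear process $v_t$ and $I\subset\mathcal T$, $\|\sum_I(v_tx_t'-\mathbb Ev_t\bar x_t')\|_{L^2}\le C[v]_1|I|^{1/2}$.*

*(iii) $(n^{-1}\sum x_tx_t')^{-1}=O_p(1)$.*

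**Lemma 4** (Instruments).

*(i) $[z]_1\le C$, and $\hat z_t=z_t+\hat\Delta r_t$ for a remainder $r_t$ and a matrix $\hat\Delta=O_p(1)$. Also $(n^{-1}\sum\hat z_{1t}\hat z_{1t}')^{-1}=O_p(1)$.*

*(ii) $z_t=R(L)\xi_t$ with $R(\omega)=P(\omega)(I_K-\bar D\omega)^{-1}$ and $\sum_j\|R_j\|\le C$. Here $P$ is a matrix polynomial of degree less than $q$, and the coefficient vector of $a'P$ has norm at least $c\|a\|$.*

*(iii) Partition $R$ into row blocks $R^{(1)},R^{(2)}$ like $z_t$. The singular values of $R^{(1)}(\omega)$ are at least $c$. If $q=p+1$, so are those of $R^{(2)}(\omega)$.*

For a deterministic vector $a$, the regrouped score is the martingale difference
$$m_s(a)=M_s(a)'u_s,\qquad M_s(a)=\sum_{j<h}\beta_j\,a'z_{s-h+j}.$$

**Lemma 5** (Long-run variance).

*(i) $a'\Omega a=\mathbb Em_s(a)^2\asymp[M(a)]_2^2$ and $\sigma^2\asymp H$. The eigenvalues of $\Omega$ lie in $[c,CH]$. Those of $\Omega_{11}$ are at least $cH$, as are those of $\Omega_{22}$ when $q=p+1$.*

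*(ii) For every interval $I$, $\ \mathbb E\big[\sum_I\{a'z_te_t-m_t(a)\}\big]^2\le Ch\,a'\Omega a$.*

**Lemma 6** (Score and HAC matrix).

*(i) If $a$ is deterministic and $\|a\|_*\le C$, then $a'\hat g=O_p(1)$. If also $a'\Omega a=1$, then $a'\hat g\xrightarrow{d}N(0,1)$.*

*(ii) $\sup_{\|a\|_*,\|f\|_*\le1}|f'(\hat\Omega-\Omega)a|\xrightarrow{p}0$ and $\hat\sigma^2/\sigma^2\xrightarrow{p}1$.*

### B.3. Proofs of the auxiliary lemmas

**Proof of Lemma 1.** Part (i) follows from the inequalities of Burkholder and Minkowski.

In (ii), the bound on the mean is immediate. For the other bound, Minkowski's inequality reduces the problem to $v_t=u_{t-i}$. Split the double sum over $(t,s)$ according to whether $s<t-i$, $s>t-i$ or $s=t-i$. The first two parts are martingales in the later date, so by (i) their variances are at most $C\sum_{t\in I}\sum_s\|c_{t,s}\|^2$. The third obeys the same bound because $u_tu_t'$ has summable autocovariances.

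For (iii), note that $\sum_If_tu_{t+i}'$ is a martingale for each $i\ge1$. Apply Hölder's inequality to its terms, then sum over $i$ using (B.1).

The upper bound in (iv) follows from (i). For the lower bound, let $\mu_s>0$ be the smallest eigenvalue of $\mathbb E(u_su_s'\mid\mathcal F_{s-1})$. For any $\eta>0$,
$$\mathbb E(M_s'u_s)^2\ge\eta\big\{\mathbb E\|M_s\|^2-\|M_s\|_{L^4}^2\mathbb P(\mu_s<\eta)^{1/2}\big\}\ge\eta[M]_2^2\big\{c-C\,\mathbb P(\mu_s<\eta)^{1/2}\big\}.$$
Take $\eta$ small. $\blacksquare$

**Proof of Lemma 2.** Fix an integer $l$. Among the lag blocks $(jl,(j+1)l]$, $0\le j<l$, one has $\sum\|F_i\|^2\le C/l$. Deleting it changes $(M_s'u_s)^2$ by at most $Cl^{-1/2}$ in $L^1$.

Let $M_s^-$ and $M_s^+$ collect the lags below and above this block. Then $\{(M_s^-+M_s^+)'u_s\}^2=\operatorname{tr}(P_sU_s)$, where $P_s$ and $U_s$ are the outer products of $(1,M_s^{+\prime})'$ and $(M_s^{-\prime}u_s,u_s')'$. The matrix $P_s$ is measurable with respect to $\mathcal G_s=\mathcal F_{s-(j+1)l-1}$, and $U_s$ depends only on $u_{s-jl},\dots,u_s$. Split
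$$U_s=\{U_s-\mathbb E(U_s\mid\mathcal G_s)\}+\{\mathbb E(U_s\mid\mathcal G_s)-\mathbb EU_s\}+\mathbb EU_s.$$

The first piece produces terms that are bounded in $L^2$, by Hölder's inequality and the eighth moments. They are uncorrelated at distances above $l^2$, so their average is $O(l/\sqrt n)$ in $L^2$.

For the second piece, the mixing inequality of McLeish (1975) gives
$$\|\mathbb E(U_s\mid\mathcal G_s)-\mathbb EU_s\|_{L^{4/3}}\le C\alpha(l)^{1/4}\|U_s\|_{L^2},$$
where $\alpha(\cdot)$ is the mixing coefficient. Since $\|P_s\|_{L^4}\le C$, this piece contributes at most $C\alpha(l)^{1/4}$ in $L^1$.

For the third piece, Lemma 1(i)–(ii) gives $\|n^{-1}\sum P_s-\mathbb EP_s\|_{L^2}\le C[M]_1/\sqrt n\to0$.

The sample mean is thus within $C\{l^{-1/2}+\alpha(l)^{1/4}\}+o(1)$ of a constant in $L^1$, and so within twice that distance of its expectation. Let $l\to\infty$. $\blacksquare$

**Proof of Lemma 3.** *(i) and (ii).* Dropping the index $k$,
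$$y_t-\bar y_t=\rho^ty_0-\bar\rho^t\bar y_0+\sum_{j<t}(\rho^j-\bar\rho^j)\xi_{t-j}.$$
For $j\le T$ we have $|\rho|^j\le4|\bar\rho|^j$ and $|\rho^j-\bar\rho^j|\le4j|\bar\rho|^j/T$. Both $y_0$ and $\bar y_0$ have $L^4$ norm at most $C\tau^{1/2}$. The coefficients of the last sum on the shocks have $\ell^2$ norm at most $C\tau^{3/2}/T$ and supremum at most $C\tau/T$. Hence
$$\|y_t-\bar y_t\|_{L^4}^2\le C(\tau\bar\rho^{2t}+\tau^3/T^2),$$
which gives (i).

For (ii), apply Lemma 1(ii) to $\bar x_t$ and to the last sum divided by $\tau^{1/2}$. The mean contributed by the latter is at most $C[v]_1|I|T^{-1/2}$. The initial-value terms are bounded by Hölder's inequality and Lemma 1(i).

*(iii).* We may pass to a subsequence along which every $\Lambda_{ii}^2/T$ converges. Call coordinate $i$ *short* if the limit is zero and *long* otherwise. A long coordinate is a level $y_k$, and we may assume $T(1-|\rho_k|)\to c_k<\infty$ and $\rho_k\to\pm1$.

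For short $i$, part (i) gives $n^{-1}\sum(x_{it}-\bar x_{it})^2\xrightarrow{p}0$. Also $[\bar x_i]_1=o(\sqrt T)$. By (ii), row $i$ of $n^{-1}\sum x_tx_t'$ equals row $i$ of $\Gamma_x$ up to $o_p(1)$. By (B.3) and Lemma 1(ii), the short block has eigenvalues at least $c-o_p(1)$ and the short–long entries are $o_p(1)$.

For long levels $k,l$ with roots of opposite signs, multiply their recursions and sum. This gives $(1-\rho_k\rho_l)\sum y_{k,t}y_{l,t}=O_p(T^{3/2})$, so these entries are also $o_p(1)$.

It remains to treat the long levels of one sign $\varsigma$. The partial sums $T^{-1/2}\sum_{t\le rT}\varsigma^tu_t$ converge to Brownian motion. Since $\sum j\|\Theta_j\|\le C$, the Beveridge–Nelson decomposition (Phillips and Solo, 1992) transfers this to $\varsigma^t\xi_t$. Along a subsequence the limiting covariance is $\lim\Theta(\varsigma)\mathbb E(u_tu_t')\Theta(\varsigma)'$, which is nonsingular.

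The scaled initial values are tight. So, along a further subsequence, the vector of levels $T^{-1/2}\varsigma^{\lfloor rT\rfloor}y_{k,\lfloor rT\rfloor}$ converges weakly to a solution of
$$X(r)=X(0)-\operatorname{diag}(c_k)\int_0^rX+\mathbb B_\varsigma(r),$$
where $\mathbb B_\varsigma$ is a nondegenerate Brownian motion. The pathwise quadratic variation matrix of $X$ is that of $\mathbb B_\varsigma$. Hence, almost surely, no nonzero linear combination of $X$ vanishes identically, and $\int_0^1XX'$ is nonsingular. $\blacksquare$

**Proof of Lemma 4.** *(i) and (ii).* Put $s=t-p+1$. Let $\chi_t$ stack $\xi_t$ and the vectors
$$y_{s-j}-D^jy_s=(I_K-D^{2j})y_{s-j}-\sum_{i<j}D^{j+i}\xi_{s-i},\qquad 1\le j\le q-p.\tag{B.4}$$
It differs from $(y_t',y_t^{{\rm ex}\prime})'$ by a linear function of $w_t$. Define $\bar\chi_t$ from $(\bar y,\bar D)$ in the same way.

Both $1-\rho_k^{2j}$ and $1-\bar\rho_k^{2j}$ are at most $j/\tau_k$, and $|\rho_k-\bar\rho_k|\le1/T$. So $[\bar\chi]_1\le C$, and $\chi_t-\bar\chi_t$ is a remainder by Lemma 3(i).

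Let $\Pi=\mathbb E(\bar\chi_t\bar x_t')\Gamma_x^{-1}$. By (B.3) and Lemma 1(ii), the matrices $\mathbb E(\bar\chi_t\bar x_t')\Lambda$ and $\Lambda^{-1}\Gamma_x\Lambda$ are bounded. The second has determinant $\det\Gamma_x\ge c$, so its inverse is bounded too. Hence $\|\Pi\Lambda\|\le C$.

It follows that $\chi_t^\perp=\bar\chi_t-\Pi\bar x_t$ satisfies $[\chi^\perp]_1\le C$, and that $\chi_t-\Pi x_t=\chi_t^\perp+r_t^0$ for a remainder $r_t^0$. The sample residual of $\chi_t$ on $x_t$ is therefore $\chi_t^\perp+r_t^0-\hat\Pi x_t$, where
$$\hat\Pi=\sum(\chi_t^\perp+r_t^0)x_t'\Big(\sum x_tx_t'\Big)^{-1}=O_p(T^{-1/2})$$
by Lemma 3 and the Cauchy–Schwarz inequality.

The matrix $Q=\operatorname{Var}\chi_t^\perp$ is bounded. It is a Schur complement of a covariance matrix of lags of $\bar y$, so its eigenvalues are at least $c$. By Lemma 1(ii) and Cauchy–Schwarz, the second-moment matrix $\hat Q$ of the sample residual equals $Q+O_p(T^{-1/2})$.

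The standardization (3) multiplies this residual by $\Xi(\hat Q)$, where $\Xi$ is a smooth, invertible-matrix-valued function of a positive definite matrix. Likewise $z_t=\Xi(Q)\chi_t^\perp$. Part (i) follows with $r_t$ stacking $r_t^0$, $x_t/\sqrt T$ and $\chi_t^\perp/\sqrt T$. Its last claim holds because the inverse in question equals $\hat Q_{11}$.

By construction $z_t=P(L)\bar y_t$, and the coefficients of $P$ at lags $0,p,\dots,q-1$ form $\Xi(Q)$. Finally, $R(L)$ is the filter of $z_t$ on the shocks multiplied by $B(L)$. This proves (ii).

*(iii).* Fix $l\ge1$. Let $\bar Y_t=(\bar y_t',\dots,\bar y_{t-l+1}')'$, $\Gamma=\operatorname{Var}\bar Y_t$ and $\mathbf J=[I_K,0,\dots,0]$. Write the residual of $\bar y_t$ on $\bar Y_{t-1}$ as $\pi(L)\bar y_t$, with $\pi(\omega)=I_K-\sum_{j=1}^l\Phi_j\omega^j$. Let $\Sigma$ be its variance and $\Phi$ the companion matrix. Then
$$\Gamma=\Phi\Gamma\Phi'+\mathbf J'\Sigma\mathbf J,\qquad \mathbf J\Phi=\bar D\mathbf J+E\,\Gamma^{-1},\qquad E=\mathbb E\,\xi_t\bar Y_{t-1}'.$$
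The eigenvalues of $\Gamma$ and $\Sigma$ are at least $c$. Lemma 1(ii) gives $\|E\|\le C$, so $\|\Phi\|\le C$.

For $v\in\mathbb C^K$, let $f=\Gamma^{-1}(v',\omega v',\dots,\omega^{l-1}v')'$, with blocks $f_1,\dots,f_l$. Then $(I_{lK}-\omega\Phi)\Gamma f=\mathbf J'\pi(\omega)v$. Put $\tilde f=f-\omega^{-1}\Phi'f$. Expanding and using the first identity gives
$$\tilde f^*\Gamma\tilde f+f_1^*\Sigma f_1=2\operatorname{Re}\{f_1^*\pi(\omega)v\}.$$
So $\|f_1\|+\|\tilde f\|\le C\|\pi(\omega)v\|$. Since $\tilde f_i=f_i-\omega^{-1}(\Phi_i'f_1+f_{i+1})$ for $i<l$, induction gives $\|f\|\le C\|\pi(\omega)v\|$.

The second identity gives $\pi(\omega)v=(I_K-\bar D\omega)v-\omega Ef$. Therefore
$$\|(I_K-\bar D\omega)v\|\le C\|\pi(\omega)v\|.$$
With $l=p-1$ this is the claim for $R^{(1)}$.

When $q=p+1$, $z_{2t}$ is a standardized backward prediction error of order $p$. Apply the same argument to $\bar y_{-t}$ with $l=p$. The matrix $E$ is still bounded, because $\bar y_{t-1}-\bar D\bar y_t$ has bounded $[\cdot]_1$ norm by (B.4). Reversing time replaces $\omega$ by $\omega^{-1}$, which leaves $\|(I_K-\bar D\omega)v\|$ unchanged because $\bar D$ is real and diagonal. $\blacksquare$

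**Proof of Lemma 5.** For $m\le h$ define
$$\beta^{(m)}(\omega)=\sum_{j<m}\beta_j\omega^j,\qquad S_m(\omega)=\sum_{j<m}\rho_1^j\omega^j,\qquad N_m^2=\oint\|\beta^{(m)}\|^2\|a'R\|^2.$$
By Parseval's identity, the partial sum $\sum_{j<m}\beta_ja'z_{s-h+j}$ has $[\cdot]_2\asymp N_m$.

*Step 1: comparison with a geometric response.* Let $\vartheta(\omega)=\sum\vartheta_i\omega^i$, so $\|\vartheta(\omega)\|\asymp1$. Since $\beta^{(m)}=\sum_{i<m}\vartheta_i\omega^iS_{m-i}$, we have $\|\beta^{(m)}-\vartheta S_m\|\le\sum i\|\vartheta_i\|\le C$. Thus
$$1+\|\beta^{(m)}(\omega)\|\asymp1+|S_m(\omega)|.\tag{B.5}$$
Because $\|\beta_0\|=1$, this gives $\sigma^2\asymp\oint\|\beta^{(h)}\|^2\asymp H$. It follows that $N_h^2\le CH\|a\|^2$. By Lemma 4(iii), $N_h^2\ge cH\|a\|^2$ if $a$ is supported on the first block, or on the second when $q=p+1$.

*Step 2: a lower bound in every direction.* For a scalar polynomial $f$ let $\mathcal M(f)=\exp\oint\log|f|$. Jensen's formula gives $\mathcal M(f)\ge|f(0)|$, and each coefficient of $f$ is at most $2^{\deg f}\mathcal M(f)$ in modulus (Mahler, 1960).

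The first entry of $\beta^{(h)}$ has constant term one. By Lemma 4(ii), some entry of $a'P$ has $\mathcal M\ge c\|a\|$. Since $\mathcal M$ is multiplicative, $\oint|f|^2\ge\mathcal M(f)^2$ and $|1-\bar\rho_k\omega|\le2$, we obtain
$$N_h\ge c\|a\|.\tag{B.6}$$

*Step 3: partial sums.* We show that
$$\max_{m\le h}N_m\le CN_h.\tag{B.7}$$
Let $f(\omega)=\sum_{i\ge0}f_i\omega^i$ be the $k$th entry of $a'R$. Then $\sum|f_i|\le C\|a\|$ and $f_{i+1}=\bar\rho_kf_i$ for $i\ge q-1$. The coefficients of $S_mf$ are $c_i^{(m)}=\sum_{j<m}\rho_1^jf_{i-j}$, with $f_i=0$ for $i<0$. There are four cases.

- If $i<h$, then $c_i^{(m)}=c_i^{(h)}-\rho_1^mc_{i-m}^{(h)}$.
- If $h\le i<h+q-2$, then $|c_i^{(m)}|\le C\|a\|$. There are only $q-2$ such indices.
- If $i\ge h+q-2$ and $\rho_1\bar\rho_k\ge0$, the terms $\rho_1^jf_{i-j}$, $j<h$, have one sign. So $|c_i^{(m)}|\le|c_i^{(h)}|$.
- If $i\ge h+q-2$ and $\rho_1\bar\rho_k<0$, these terms alternate in sign and have monotone moduli. A partial sum is then bounded by the largest term, so $|c_i^{(m)}|\le|f_{i-h+1}|$.

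Summing squares gives $\oint|S_mf|^2\le4\oint|S_hf|^2+C\|a\|^2$. Sum over $k$ and use (B.5) to get $N_m^2\le CN_h^2+C\|a\|^2$. Now (B.6) gives (B.7).

*Step 4: boundary terms.* Regrouping by the latest shock,
$$\sum_I\{a'z_te_t-m_t(a)\}=\sum_{s\in\mathbb Z}u_s'\sum_{j<h}\big(1\{s-h+j\in I\}-1\{s\in I\}\big)\beta_ja'z_{s-h+j}.$$
At most $2h$ of these martingale differences are nonzero. In each, the inner sum is a difference of two partial sums. By Lemma 1(iv) and (B.7), the variance is at most $ChN_h^2$.

Dividing by $|I|$ and letting $|I|\to\infty$ with $T$ fixed shows that $a'\Omega a=\mathbb Em_s(a)^2$. By Lemma 1(iv) this is $\asymp N_h^2$. Both parts follow. $\blacksquare$

**Proof of Lemma 6.** Lemma 5 gives $\|a\|_*^2\ge c(1+\lambda^2H)\|a\|^2$, and $H\le h\le b$ for large $T$. So, for deterministic $a$ with $\|a\|_*\le C$,
$$\|a\|\le C,\qquad \frac{H^2}T\|a\|^2\le\frac{bH}T\|a\|^2\le C\delta_T\to0.\tag{B.8}$$
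Write $m_s=m_s(a)$. We have $[M(a)]_2\le C$ and $[M(a)]_1\le CH\|a\|=o(\sqrt T)$. Lemmas 1 and 2 give
$$\|m_s\|_{L^4}\le C,\qquad n^{-1}\sum m_s^2=a'\Omega a+o_p(1).\tag{B.9}$$

*(i).* Lemma 4(i), Lemma 1(iii) and (B.1) give
$$\hat g=n^{-1/2}\sum z_te_t+O_p(H/\sqrt T+\sqrt T\epsilon_T).\tag{B.10}$$
By (B.8) and Lemma 5(ii), $a'\hat g=n^{-1/2}\sum m_s+o_p(1)$. Part (i) follows from (B.9) and the martingale central limit theorem.

*(ii).* The regressors $x_t$ and $\hat z_{1t}$ are orthogonal in the sample. Hence
$$\hat e_t=e_t+\varepsilon_t-x_t'\hat\gamma_1-\hat z_{1t}'\hat\gamma_2,\qquad \hat\gamma_1=O_p(H/\sqrt T),\qquad \hat\gamma_2=O_p(\sqrt{H/T}).\tag{B.11}$$
The first rate follows from Lemmas 1(iii) and 3. The second holds because $\hat g=O_p(\sqrt H)$, by (B.10) and Lemma 1(ii).

Thus $n^{-1}\sum(\hat e_t-e_t)^2=O_p(H^2/T)=o_p(H)$. Lemma 1(ii) also gives $n^{-1}\sum e_t^2-\sigma^2=O_p(H^{3/2}/\sqrt T)=o_p(H)$. So $\hat\sigma^2/\sigma^2\xrightarrow{p}1$.

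Next write
$$\hat z_t\hat e_t-z_te_t=\hat\Delta r_te_t-z_tx_t'\hat\gamma_1+\big\{\hat z_t\varepsilon_t-\hat\Delta r_tx_t'\hat\gamma_1-\hat z_t\hat z_{1t}'\hat\gamma_2\big\}.\tag{B.12}$$
Applying Lemmas 1(iii) and 3(ii) to each window gives $\mathbb E|re|_b^2\le CH^2/n$ and $\mathbb E|zx'|_b^2\le C$. The first two terms therefore have seminorm $O_p(H/\sqrt T)$.

We have $\sum\|\hat z_t\|^4=O_p(T)$ and $\sum\|r_t\|^2\|x_t\|^2=O_p(1)$. So the term in braces has sum of squares $O_p(T\epsilon_T^2+H^2/T+H)=O_p(H)$. By (8), its seminorm is $O_p(\sqrt{bH/T})$. Hence (B.8) gives
$$|a'\hat z\hat e-a'ze|_b=o_p(1).$$
Applying Lemma 5(ii) to each window gives $\mathbb E|a'ze-m|_b^2\le Ch/b\to0$. Finally,
$$|m|_b^2=n^{-1}\sum m_s^2+\frac2n\sum_sm_s\sum_{t<s}\Big(1-\frac{s-t}b\Big)_+m_t.$$
The last term is a martingale sum with $L^2$ norm $O(\sqrt{b/n})$, by Burkholder's inequality and (B.9). Together these give $a'\hat\Omega a=a'\Omega a+o_p(1)$.

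Apply this to the elements of a $\|\cdot\|_*$-orthonormal basis and to their pairwise sums. Polarization gives (ii). $\blacksquare$

### B.4. Proof of Corollary 1

In (i), $\delta_T\le3\bar h_T/\sqrt T$. For the converse, choose $0<\theta_0<\min\{\bar\theta,\limsup\bar h_T/\sqrt T\}$ and $h=\lfloor\theta_0\sqrt T\rfloor$. Apply Proposition 1(ii) along a subsequence on which $h\le\bar h_T$ and both $h/b$ and $bh/T$ converge in $[0,\infty]$.

In (ii), $\delta_T\le3/\kappa$.

For (iii), let $\hat\Gamma_j$ and $\tilde\Gamma_j$ be the uncentered sample autocovariances of $\hat z_t\hat e_t$ and $z_te_t$. With $h$ fixed, (B.12) has sum of squares $O_p(1)$. So $\max_j\|\hat\Gamma_j-\tilde\Gamma_j\|=O_p(T^{-1/2})$.

For $j\ge h$, Lemma 1(iii) with $f_t=z_tz_{t-j}'e_{t-j}$ gives $\|\tilde\Gamma_j\|_{L^2}\le CT^{-1/2}$. For $|j|<h$, $\tilde\Gamma_j=O_p(1)$ and both kernels tend to one. Changing the kernel thus changes $\hat\Omega$ by $O_p(b/\sqrt T)+o_p(1)=o_p(1)$. Since $\|a\|\le C\|a\|_*$, Lemma 6 still holds, and the proof in B.1 applies. $\blacksquare$

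## Appendix C. Proof of Theorem 2

The population bounds in Lemmas 4 and 5 do not use $\delta_T\to0$.

*(i).* Let $\mu=\lambda\sigma^2$ and $F=\Omega_{22}^{-1/2}\Omega_{21}$. Completing the square gives
$$V^{\rm OLS}-V(0)=F'F,\qquad V(\lambda)-V(0)=F'\mu^2(\Omega_{22}+\mu I)^{-2}F.$$
The middle factor has eigenvalues in $[0,1]$. When $q=p+1$ they are at most $C\lambda^2$, by Lemma 5(i).

*(ii).* Here $H\asymp h$, so the eigenvalues of $V^{\rm OLS}$ are of order $h$. By (i), it remains to show that $\nu'V(0)\nu\le C(1+h^2/T)$ for unit vectors $\nu$.

By Lemma 4(ii), column $k$ of $R(\omega)$ is a polynomial with bounded coefficients plus a tail $\gamma_k\omega^{q-1}/(1-\bar\rho_k\omega)$, where $\|\gamma_k\|\le C(1-|\bar\rho_k|)$. Let $\tilde R$ omit the tails of the columns with $\rho_k\ge1-1/(\eta T)$. Put $\omega_0=e^{\mathrm i/\sqrt T}$. Then
$$\|\tilde R(\omega)-\tilde R(1)\|\le C|1-\omega|,\qquad \oint\|R-\tilde R\|^2\le C/T,\qquad \|(R-\tilde R)(\omega_0)\|\le CT^{-1/2}.$$
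The first bound uses $1-\bar\rho_k\ge\eta$ and $|1-\bar\rho_k\omega|\ge1-|\bar\rho_k|$ for the retained tails. The other two use $\|\gamma_k\|\le C/T$ for the omitted tails, together with $\tau_k\le T$ and
$$|1-\omega|\le2|1-\rho\omega|,\qquad \rho\in[0,1].\tag{C.1}$$

Thus $\tilde R^{(2)}(1)=R^{(2)}(\omega_0)+O(T^{-1/2})$, which has a bounded inverse by Lemma 4(iii). So there is a bounded real vector $a=(\nu',a_2')'$ with $a'\tilde R(1)=0$.

Now $\nu'V(0)\nu$ is the minimum of $a'\Omega a$ over $a_2$. By (B.5),
$$\nu'V(0)\nu\le C\oint(1+|S_h|^2)\big(|1-\omega|^2+\|R-\tilde R\|^2\big)\le C(1+h^2/T),$$
because $|S_h|\le h$ and, by (C.1), $|S_h||1-\omega|\le4$.

*(iii).* We use Le Cam's two-point argument. Let $\eta=1-2\alpha$ and consider two alternatives to the random walk, both in $\mathcal P_T$ for large $T$:

- $\rho=1-\eta/T$ and $B(L)=1$, for which $1-\beta_h\ge\eta h/(2T)$;
- $\rho=1$ and $B(L)=1-\eta T^{-1/2}L$, for which $\beta_h-1\ge\eta T^{-1/2}$.

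The Gaussian likelihoods give Kullback–Leibler divergences from the random walk of at most $\eta^2/4$ and $\eta^2/2+o(1)$. By Pinsker's inequality, both total variation distances are at most $\eta/2+o(1)$.

Choose the alternative whose response is farther from one. Under the random walk, $\mathcal C_T$ contains both that response and one with probability at least $1-2\alpha-\eta/2-o(1)=\eta/2-o(1)$. On this event its length is at least $\eta(T^{-1/2}+h/T)/4$. $\blacksquare$

## Appendix D. Proof of Proposition 2

Let $v_t=T^{-1/2}y_{2,t-q+1}$. The HAC variance is
$$\sum_{|j|\le b}k(j/b)\,T^{-1}\sum_tv_tv_{t-j}\hat e_t\hat e_{t-j},$$
where $t$ and $t-j$ range over $\mathcal T$. By (B.11), $\sum v_t^2(\hat e_t-e_t)^2=O_p(1)$. Replacing $\hat e$ by $e$ therefore costs $O_p(b/\sqrt T)$.

The process $e_t=u_{1,t+1}+\dots+u_{1,t+h}$ is independent of $v$. The autocovariances of $e_te_{t-j}$ are absolutely summable, uniformly in $j$. So replacing $e_te_{t-j}$ by its mean $(h-|j|)_+$ also costs $O_p(b/\sqrt T)$.

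For $|j|<h$ we have $k(j/b)\to1$ and $\|v_{t-j}-(-1)^jv_t\|_{L^2}=O(T^{-1/2})$. The HAC variance thus equals
$$\Big(T^{-1}\sum v_t^2\Big)\sum_{|j|<h}(-1)^j(h-|j|)+o_p(1)=\Big(T^{-1}\sum v_t^2\Big)\Big(\sum_{j=0}^{h-1}(-1)^j\Big)^2+o_p(1).$$
The first factor is $O_p(1)$, and the second is zero for even $h$. $\blacksquare$
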